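# Optimizing Team Contracts with Sublinearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the team production model of Zuo (2024), in which a principal pays $n$ agents shares of their joint output. When equilibrium output is quasiconcave in the shares, her problem reduces to convex programs. We ask whether these programs are easier than generic ones, and show that they are.

Normalize output to be at most one on feasible contracts (those whose shares sum to at most one), and fix a small additive accuracy. A generic concave objective requires $\Omega(n)$ first-order queries. For a team with quasiconcave equilibrium output, $\tilde\Theta(\sqrt n)$ first-order queries at feasible contracts are necessary and sufficient. If the technology is also homothetic, the number is $\tilde\Theta(n^{1/3})$.

If infeasible contracts may also be queried, $\tilde O(n^{2/5})$ first-order queries suffice without homotheticity. In that case $\tilde\Theta(n^{1/3})$ rounds of polynomially many queries are necessary and sufficient, even if only total output is observed.

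## 1 Introduction

A principal who cannot observe individual effort has to motivate a team through its total output (Holmström, 1982). If she uses profit shares, then all that matters to her is the map from shares to equilibrium output. Zuo (2024) calls this map the *induced production function* and gives a condition under which it is quasiconcave. A first-order oracle for the map then lets the principal run a standard method, such as the ellipsoid method.

Each query asks how the whole team would respond to a new contract, so queries are expensive. Standard cutting-plane methods spend at least one query per agent. However, they treat the induced production function as an arbitrary quasiconcave function, and ignore that it comes from an equilibrium. Does this origin help? How many contracts must the principal examine before she can pay a large team nearly optimally?

### 1.1 An Example

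Consider the Leontief technology $f(a)=2\sqrt{\min_i a_i/k_i}$, viewed as a limit of CES technologies. The weights $k_i$ are unknown. A gradient of $f$ identifies one bottleneck agent and says little about the others.

The induced production function behaves differently. Under shares $\beta$, the team acts as if it maximized $f(a)-\sum_i a_i/\beta_i$. It chooses $a_i=uk_i$, where $u$ maximizes $2\sqrt u-u\,c(\beta)$ and $c(\beta)=\sum_i k_i/\beta_i$. Its output is
$$F(\beta)=\frac{2}{\sum_i k_i/\beta_i}.$$
The kinks have disappeared, and one first-order query to $F$ reveals every weight.

In general one query is not enough, but part of this smoothing survives. The team's costs are concave in the "prices" $1/\beta_i$, and quasiconcavity of $F$ makes them convex in the shares $\beta_i$. A function with both properties is smooth.

### 1.2 Summary and Outline

The table lists our results. They hold under Assumption 1 below, which includes quasiconcavity and a normalization of output, for any fixed additive accuracy $\varepsilon\le1/20$. The tilde hides powers of $\log n$.

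| Technology | Queries | Contracts queried | Complexity |
|---|---|---|---|
| general | first-order | feasible | $\tilde\Theta(n^{1/2})$ queries |
| homothetic | first-order | feasible or arbitrary | $\tilde\Theta(n^{1/3})$ queries |
| general | first-order | arbitrary | $\Omega(n^{1/3})$ and $\tilde O(n^{2/5})$ queries |
| general | value or first-order, polynomially many per round | arbitrary | $\tilde\Theta(n^{1/3})$ rounds |

The upper bounds are deterministic, and the lower bounds allow randomization. The third row has a gap that we do not close. Together with the first row, it shows that querying loss-making contracts saves a polynomial factor.

Section 3 states the model, and Section 4 proves the smoothing property. Section 5 derives all four upper bounds from one update rule. Section 6 gives the lower bounds.

## 2 Related Work

Algorithmic work on team contracts mostly concerns discrete actions, e.g. Dütting et al. (2023) and Feldman et al. (2026). For continuous effort, Dasaratha et al. (2024) derive first-order conditions for optimal team contracts, and Klimm et al. (2026) study the complexity of single-agent problems. Zuo (2024) introduced the problem considered here. Zuo (2026) uses the potential function of the agents' game and relates homogeneous teams to the quantity $(\sum_i\sqrt{a_i})^2$.

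To our knowledge, the best previous query bound for this problem is the generic one, $\tilde O(n)$ per convex program (Vaidya, 1996). Normalized gradient descent (Hazan et al., 2015) and parallel convex optimization (Bubeck et al., 2019) need Lipschitz-type bounds, which our assumptions do not provide.

The closest technique is *width reduction*, introduced by Christiano et al. (2011) and developed by Chin et al. (2013) and Ene and Vladu (2019). At fixed accuracy, it solves $\ell_1$ and $\ell_\infty$ regression with $\tilde O(n^{1/3})$ weighted least squares problems. Our two-potential analysis follows that idea, and the homothetic upper bound should be regarded as an adaptation of it. The other upper bounds rest on Section 4, which handles level sets that change shape with output. Our update rule resembles the Soft-Bayes rule of Orseau et al. (2017).

Our round lower bound uses a chain of hidden constraints, an idea from Nemirovski (1994). Adil et al. (2024) prove lower bounds for the related proximal and ball oracles, against zero-respecting algorithms.

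## 3 Team Production Model

Agent $i\in[n]$ chooses an effort $a_i\ge0$, and the output is $f(a)$. A *contract* is a vector $\beta\in(0,\infty)^n$, under which agent $i$ has utility $\beta_if(a)-a_i$. Write $|\beta|=\sum_i\beta_i$, and call $\beta$ *feasible* if $|\beta|\le1$.

As in Zuo (2024), the agents play the equilibrium $a(\beta)$ that solves $\beta_i\partial_if(a)=1$ for all $i$. The induced production function and the principal's utility are
$$F(\beta)=f(a(\beta)),\qquad U(\beta)=(1-|\beta|)F(\beta).$$
A contract is *$\varepsilon$-optimal* if $U(\beta)\ge\sup U-\varepsilon$.

**Assumption 1.**

1. The function $f$ is continuous and concave on $[0,\infty)^n$, with $f(0)=0$. In the interior it is differentiable and strictly concave. It satisfies the Inada conditions: $\partial_if\to\infty$ as $a_i\to0$, and $\partial_if\to0$ as $a_i\to\infty$. The equilibrium $a(\beta)$ exists for every contract.
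2. $F$ is quasiconcave.
3. $F\le1$ on feasible contracts.

Part 2 is the conclusion of Zuo's theorem for a class of strongly separable technologies. We do not assume separability. We call $f$ *homothetic* if $f=h\circ\varphi$, where $h$ is strictly increasing and $\varphi$ is homogeneous of degree one.

By part 1, $f$ is nondecreasing and $a(\beta)$ is the unique maximizer of $f(a)-\sum_ia_i/\beta_i$. The map $\nabla f$ is continuous and injective on an open set, so its inverse is continuous. Hence $a(\cdot)$ and $F$ are continuous.

**Definition 1.** A *value query* at $\beta$ returns $F(\beta)$. A *first-order query* also returns a vector $v\ne0$ such that $v\cdot(z-\beta)\ge0$ whenever $F(z)\ge F(\beta)$. A *round* is a batch of queries chosen before any of them is answered.

A nonzero gradient of $F$ is a valid choice of $v$. In Theorems 2 and 3, the hard instances have differentiable $F$ and the oracle returns the gradient.

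## 4 Smoothness of the Induced Production Function

We first describe $F$ along rays. We then average over output levels to obtain a smooth convex function.

**Lemma 1.** *For every contract $\beta$, the function $t\mapsto F(t\beta)$ increases strictly from $0$ to $\sup f$, and*
$$\Pi(t):=\max_a\Big\{tf(a)-\sum_ia_i/\beta_i\Big\}=\int_0^tF(u\beta)\,du.$$
*For $0<r<\sup f$, let $M_r(\beta)$ be the $t$ with $F(t\beta)=r$. Then $1/M_r$ is concave, nondecreasing and homogeneous of degree one. In particular, $F$ is nondecreasing.*

*Proof.* The integral formula is Hotelling's lemma. Indeed, $\Pi$ is convex and nonnegative, $\Pi(0)=0$, and $F(t\beta)$ is a subgradient at $t>0$. This also shows that $F(t\beta)$ is nondecreasing in $t$.

Suppose $F(t\beta)=F(t'\beta)$. Both equilibria minimize $\sum_ia_i/\beta_i$ at this output, so they coincide by uniqueness of the maximizer. The first-order conditions then give $t=t'$.

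As $t\to\infty$, we have $F(t\beta)\ge\Pi(t)/t\to\sup f$. As $t\to0$, we have $\sum_ia_i(t\beta)/\beta_i\le tF(t\beta)\to0$, so $F(t\beta)\to0$.

Finally, $1/M_r$ is positive and homogeneous of degree one, and $\{1/M_r\ge1\}=\{F\ge r\}$ is convex. Hence $1/M_r$ is concave. A positive concave function on the orthant is nondecreasing. ∎

**Definition 2.** Let $\ell(u)=u$ for $u\le1$ and $\ell(u)=1+\ln u$ for $u\ge1$. For $0<s<\sup f$, the *shortfall* of $\beta$ at level $s$ is
$$E_s(\beta)=\int_0^\infty\big(s-F(t\beta)\big)^+\min\{1,1/t\}\,dt=\int_0^s\ell(M_r(\beta))\,dr.\tag{1}$$

The two expressions agree by Fubini's theorem.

**Lemma 2.** *The function $E_s$ is convex, nonincreasing and differentiable. Put $\sigma^s_i(\beta)=-\beta_i\partial_iE_s(\beta)\ge0$. For all contracts $\beta$ and $z$,*
$$\sum_i\sigma_i^s(\beta)\Big(1-\frac{z_i}{\beta_i}\Big)\le E_s(z)-E_s(\beta)\le\sum_i\sigma^s_i(\beta)\Big(\frac{\beta_i}{z_i}-1\Big).\tag{2}$$
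*Moreover, $E_s(\beta/\lambda)\le E_s(\beta)+s\ln\lambda$ for $\lambda\ge1$, and $|\sigma^s(\beta)|\le s$.*

*Proof.* The function $y\mapsto\ell(1/y)$ is convex and decreasing. By Lemma 1, each $\ell\circ M_r$ is therefore convex and nonincreasing, and so is $E_s$.

For $u\ge1$, put $D_u(\beta)=\int_0^u(s-F(t\beta))^+dt$, so that $E_s=\int_1^\infty u^{-2}D_u\,du$. Let $t_u=\min\{u,M_s(\beta)\}$. For every effort vector $a$,
$$u(s-f(a))^++\sum_i\frac{a_i}{\beta_i}\ \ge\ t_u(s-f(a))+\sum_i\frac{a_i}{\beta_i}\ \ge\ t_us-\Pi(t_u)=D_u(\beta).$$
Equality holds throughout at $a^u=a(t_u\beta)$. Applying the inequality at the contract $z$ with the same vector $a^u$ gives
$$D_u(z)-D_u(\beta)\le\sum_ia_i^u\,(1/z_i-1/\beta_i).$$

Integrate over $u$ and put $\bar a=\int_1^\infty u^{-2}a^u\,du$. Then
$$E_s(z)\le E_s(\beta)+\sum_i\bar a_i(1/z_i-1/\beta_i).$$
The right side is smooth in $z$ and touches the convex function $E_s$ at $\beta$. So $E_s$ has a unique subgradient there, with entries $-\bar a_i/\beta_i^2$. This proves differentiability and both sides of (2).

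The scaling bound follows from $u\ell'(u)\le1$. Differentiating it at $\lambda=1$ gives $|\sigma^s|\le s$. ∎

The next lemma shows that a little extra budget buys a contract that tolerates deep cuts to a few shares.

**Lemma 3.** *Let $k,q,\varepsilon\in(0,1]$. Suppose $|\beta^*|\le k$ and $F(\beta^*)\ge q$. Then there is a contract $\gamma$ with $|\gamma|\le k+3\varepsilon$ such that every contract $z\le\gamma$ satisfies*
$$F(z)\ge q-\frac{2}{\varepsilon^2}\sum_i\gamma_i\Big(\frac{\gamma_i}{z_i}-1\Big).$$

*Proof.* Let $x$ minimize $E_q(x)+|x|/\varepsilon$ over $x\ge\beta^*$. Since $E_q\ge0$ and $E_q(\beta^*)\le1$, we have $|x|\le k+\varepsilon$. Raising a coordinate cannot improve the objective, so $\sigma_i^q(x)\le x_i/\varepsilon$. Put $\gamma=(1+\varepsilon)x$.

Given $z\le\gamma$, let $y=z/(1+\varepsilon)\le x$. By (2),
$$E_q(y)-E_q(x)\le\frac1\varepsilon\sum_i\gamma_i(\gamma_i/z_i-1).$$
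In the first integral of (1), the integrand for $y$ is everywhere at least the integrand for $x$. For $t\in[1,1+\varepsilon]$ we have $F(tx)\ge q$ and $F(ty)\le F(z)$. Hence
$$E_q(y)-E_q(x)\ge\ln(1+\varepsilon)\,(q-F(z))^+\ge\tfrac\varepsilon2\,(q-F(z)).$$
Combining the two bounds proves the lemma. ∎

## 5 Finding a Near-Optimal Contract via Elasticity Updates

Throughout this section, $0<\varepsilon\le1/10$ and $\Lambda=\ln(n/\varepsilon)$.

Fix a *target* $(k,q)$ with $0<k\le1-7\varepsilon$ and $2\varepsilon<q\le1$. Until Section 5.3, we assume that the target is *attainable*: some $\beta^*$ has $|\beta^*|\le k$ and $F(\beta^*)\ge q$. Write $E=E_{q-\varepsilon}$ and $\sigma=\sigma^{q-\varepsilon}$.

Call a feasible contract $\beta$ *unfinished* if $\beta_i\ge\varepsilon/n$ for all $i$ and $F(\beta)<q-2\varepsilon$. Such a contract has $(n/\varepsilon)\beta\ge\beta^*$, so
$$1<M_{q-2\varepsilon}(\beta)\le M_q(\beta)\le n/\varepsilon.\tag{3}$$

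### 5.1 The Update Rule

The algorithm moves the shares toward a vector $w$ of normalized output elasticities. We first list the properties of $w$ that it needs.

**Definition 3.** Let $\zeta>0$ and $0<\theta\le1$. A *$(\zeta,\theta)$-signal* at an unfinished contract $\beta$ is a vector $w$ such that:

- (S1) $w\ge0$ and $|w|\le1+\varepsilon$;
- (S2) $\sum_iw_iz_i/\beta_i\ge1$ whenever $F(z)\ge q-\varepsilon$;
- (S3) $w_i\ge\zeta$ implies $\sigma_i(\beta)\ge\theta$.

Set
$$K=k+5\varepsilon,\qquad\eta=\frac{\varepsilon^6}{12}\min\{\theta,(n\zeta)^{-1/2}\}.$$
Start from $\beta_i=\varepsilon/n$. While $F(\beta)<q-2\varepsilon$, obtain a signal $w$ and update
$$\beta_i\leftarrow\frac{\beta_i+\eta\,(Kw_i+\varepsilon/n)}{1+\eta}.\tag{4}$$
By (S1) and induction, every iterate has $\beta_i\ge\varepsilon/n$ and $|\beta|\le k+7\varepsilon\le1$.

**Proposition 1.** *Given $(\zeta,\theta)$-signals, the procedure stops after at most*
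$$\frac{4\Lambda}{\varepsilon\eta}=48\,\varepsilon^{-7}\Lambda\max\{1/\theta,\sqrt{n\zeta}\}$$
*updates.*

*Proof.* Take $\gamma$ from Lemma 3. Put $L=2/\varepsilon^3$ and $\psi(g)=\min\{g,\sqrt{Lg}\}$. At a given step, let $g_i=w_i/\beta_i$. We claim that
$$\sum_i\gamma_i\psi(g_i)\ge1.\tag{5}$$

Suppose not. Let $z_i=\gamma_i\sqrt{L/g_i}$ if $g_i>L$, and $z_i=\gamma_i$ otherwise. Then
$$\sum_i\gamma_i(\gamma_i/z_i-1)\le\frac1L\sum_i\gamma_i\psi(g_i)<\frac1L,$$
so Lemma 3 gives $F(z)\ge q-\varepsilon$. But $\sum_ig_iz_i=\sum_i\gamma_i\psi(g_i)<1$, which contradicts (S2). This proves (5).

Let $\Gamma=\varepsilon^5/(2\eta^2)$, and call a step *wide* if some $g_i>\Gamma$. Suppose there are $T$ steps, of which $T'$ are wide. We track two potentials.

*The potential $P=\sum_i\gamma_i\ln\beta_i$.* Its total increase is at most $\Lambda$. A step multiplies $\beta_i$ by at least $(1+\eta Kg_i)/(1+\eta)$, so $P$ never falls by more than $\eta$ in one step.

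In a step that is not wide, $\eta K\psi(g_i)\le\eta\sqrt{L\Gamma}=\varepsilon$. Therefore $\ln(1+\eta Kg_i)\ge(1-\varepsilon/2)\,\eta K\psi(g_i)$. By (5), $P$ rises by at least $\eta\big((1-\varepsilon/2)K-|\gamma|\big)\ge\eta\varepsilon$. Summing over the steps gives
$$\varepsilon T\le2T'+\Lambda/\eta.\tag{6}$$

*The potential $E$.* It is nonnegative, and by (3) it starts at most at $1+\Lambda\le2\Lambda$. By monotonicity and the scaling bound of Lemma 2, it rises by at most $\eta$ per step.

In a wide step, some $i$ has $w_i\ge\Gamma\varepsilon/n\ge\zeta$ and $\eta Kg_i\ge5\varepsilon\eta\Gamma\ge1$. So the numerator in (4) at least doubles $\beta_i$. By (2) and (S3), this lowers $E$ by at least $\theta/2$ before the division by $1+\eta$. Thus
$$\theta T'\le4\Lambda+2\eta T.\tag{7}$$

Substitute (7) into (6), and use $4\eta/\theta\le\varepsilon/2$ and $8/\theta\le1/\eta$. This gives $\varepsilon T/2\le2\Lambda/\eta$. ∎

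### 5.2 Computing Signals

**Lemma 4.** *Let $\beta$ be unfinished, and let $2\varepsilon/n\le\zeta\le1$.*

1. *One first-order query at $\beta$ gives a $(2,1)$-signal.*
2. *If $f$ is homothetic, the same query gives a $(\zeta,\varepsilon\zeta/2)$-signal.*
3. *$O(\Lambda)$ first-order queries at multiples of $\beta$ give a $(\zeta,\varepsilon\zeta^2/(32\Lambda))$-signal.*
4. *One round of $O(n^4/\varepsilon^5)$ value queries gives a $(\zeta,\varepsilon\zeta/2)$-signal.*

*Proof.* Parts 1–3 query a contract $t\beta$ with $t\ge1$ and $F(t\beta)<q-\varepsilon$. The returned vector $v$ is nonnegative because $F$ is nondecreasing. Put $w_i=\beta_iv_i/(v\cdot\beta)$, so that $|w|=1$.

For $r\ge F(t\beta)$ and any contract $z$, the contract $M_r(z)z$ has output $r$. Hence
$$M_r(z)\sum_iw_iz_i/\beta_i\ge t.\tag{8}$$
Taking $r=q-\varepsilon$ proves (S2).

Let $\beta^-$ be $\beta$ with its $i$th share halved. By (2) and (8),
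$$\sigma_i(\beta)\ge\int_0^{q-\varepsilon}\big[\ell(M_r(\beta^-))-\ell(M_r(\beta))\big]\,dr,\qquad M_r(\beta^-)\ge te^{w_i/2}\ \text{ for }r\ge F(t\beta).\tag{9}$$
The integrand is nonnegative.

*Part 1.* Take $t=1$. Condition (S3) is vacuous, since no $w_i$ reaches $2$.

*Part 2.* Write $f=h\circ\varphi$ and $c(\beta)=\inf\{\sum_ia_i/\beta_i:\varphi(a)\ge1\}$. The function $\Pi$ of Lemma 1, and hence $F$, depends on $\beta$ only through $c(\beta)$. Since $c$ is homogeneous of degree $-1$, the ratio $M_r(\beta^-)/M_r(\beta)$ does not depend on $r$.

Taking $t=1$ and $r=F(\beta)$ in (9) shows that this ratio is at least $e^{w_i/2}$. Restricting the integral to $[q-2\varepsilon,q-\varepsilon]$ and using (3) gives $\sigma_i(\beta)\ge\varepsilon w_i/2$.

*Part 3.* By (3), the function $G(u)=\min\{F(e^u\beta),q-\varepsilon\}$ rises by at least $\varepsilon$ on $[0,\Lambda]$. Bisect this interval repeatedly, keeping the half with the larger rise. After $O(\Lambda)$ queries we have an interval $[u,u+\delta]$, with $\zeta/8<\delta\le\zeta/4$, on which $G$ rises by at least $\varepsilon\delta/\Lambda$.

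Take $t=e^u$. The rise is positive, so $F(t\beta)<q-\varepsilon$. For $r\in[G(u),G(u+\delta)]$ we have $1\le M_r(\beta)\le te^\delta$. If $w_i\ge\zeta$, then (9) gives
$$\sigma_i(\beta)\ge\frac{\varepsilon\delta}{\Lambda}\Big(\frac{w_i}2-\delta\Big)\ge\frac{\varepsilon\zeta^2}{32\Lambda}.$$

*Part 4.* Consider the convex nonincreasing function
$$W=\frac{E_{q-\varepsilon}-E_{q-2\varepsilon}}{\varepsilon}=\frac1\varepsilon\int_{q-2\varepsilon}^{q-\varepsilon}\ell\circ M_r\,dr.$$
Let $w_i^0=-\beta_i\partial_iW(\beta)$. Then $0\le\varepsilon w^0\le\sigma(\beta)$. By (3), $W(\lambda\beta)=W(\beta)-\ln\lambda$ for $\lambda$ near $1$, so $|w^0|=1$.

If $F(z)\ge q-\varepsilon$, then $W(z)\le1\le W(\beta)$, and convexity gives $\sum_iw^0_iz_i/\beta_i\ge1$. Consequently any $w$ with $w_i^0\le w_i\le w_i^0+\varepsilon/n$ for all $i$ is a $(\zeta,\varepsilon\zeta/2)$-signal.

It remains to compute such a $w$. Let $\delta=\varepsilon^2/(16n)$, and let $z^i$ be $\beta$ with its $i$th share multiplied by $1-\delta$. For $s\in\{q-2\varepsilon,q-\varepsilon\}$, Lemma 2 gives
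$$\sigma_i^s(\beta)\le\frac{E_s(z^i)-E_s(\beta)}{\delta}\le\sigma_i^s(\beta)+2\delta.$$
At each of $\beta,z^1,\dots,z^n$, the first integrand in (1) is nonincreasing, is bounded by $1$, and vanishes for $t\ge2n/\varepsilon$. A Riemann sum of mesh $\delta^2$ therefore has error at most $\delta^2$.

These sums use $O(n^4/\varepsilon^5)$ values of $F$, all chosen in advance. They determine each $\sigma_i^s(\beta)$ within $4\delta$, and so each $w_i^0$ within $\varepsilon/(2n)$. Adding $\varepsilon/(2n)$ to each estimate gives $w$. ∎

### 5.3 Searching over Targets

As in Zuo's two-stage approach, the principal now searches over the total share and the output level.

**Theorem 1.** *Under Assumption 1, a deterministic algorithm finds an $\varepsilon$-optimal contract with any one of the following:*

1. *$O(\varepsilon^{-9}n^{1/2}\Lambda)$ first-order queries at feasible contracts;*
2. *$O(\varepsilon^{-10}n^{1/3}\Lambda)$ first-order queries at feasible contracts, if $f$ is homothetic;*
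3. *$O(\varepsilon^{-10}n^{2/5}\Lambda^3)$ first-order queries at arbitrary contracts;*
4. *$O(\varepsilon^{-8}n^{1/3}\Lambda)$ rounds, each of $O(n^4/\varepsilon^7)$ value queries at arbitrary contracts.*

*Proof.* It suffices to find an $11\varepsilon$-optimal contract when $1/\varepsilon$ is an integer. Run the procedure in parallel for all targets whose coordinates are multiples of $\varepsilon$. There are at most $\varepsilon^{-2}$ of them. Use the corresponding part of Lemma 4, with $\zeta=n^{-1/3}$ in parts 2 and 4 and $\zeta=n^{-1/5}$ in part 3.

Abandon a run if its vector $w$ violates (S1), or if it exceeds the bound of Proposition 1. Neither happens for an attainable target. Return the iterate of largest utility. The query and round bounds follow from Proposition 1.

All iterates have nonnegative utility, so it is enough to compare with a contract $\beta^*$ such that $U(\beta^*)>11\varepsilon$. Rounding $|\beta^*|$ up and $F(\beta^*)$ down to the grid gives an attainable target. Its run ends with $|\beta|\le|\beta^*|+8\varepsilon$ and $F(\beta)\ge F(\beta^*)-3\varepsilon$. Hence $U(\beta)\ge U(\beta^*)-11\varepsilon$. ∎

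## 6 Lower Bounds

Say that a randomized algorithm *solves* a class of instances if, on each of them, it returns a $1/20$-optimal contract with probability at least $1/2$. Throughout this section $n$ is sufficiently large.

### 6.1 Arbitrary Contracts

**Theorem 2.** *Suppose an algorithm uses $T$ rounds of at most $B$ first-order queries each, and solves the homogeneous technologies satisfying Assumption 1. Then*
$$(T+1)(3+\log_2B)\ge\tfrac13\lfloor n^{1/3}/6\rfloor.$$
*This holds even if each query also reveals the efforts $a(\beta)$.*

Taking $B=1$ gives $\Omega(n^{1/3})$ queries. Taking $B$ polynomial in $n$ gives $\Omega(n^{1/3}/\log n)$ rounds.

*Proof.* Let $m=\lfloor n^{1/3}/6\rfloor$, and draw agents $i_1,i_2,\dots$ independently and uniformly. For a probability vector $\lambda\in\mathbb R^m$, define
$$b(\lambda)=1+\frac1m\sum_{j=1}^m\Big(j\lambda_j+\frac{\lambda_j^2}4\Big),\qquad y_i(\lambda)=b(\lambda)+5m\sum_{j\le m:\ i_j=i}\lambda_j.$$
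Then $1\le b\le3$ and $1\le y_i\le8m$, and each $y_i$ is strictly convex. The technology is
$$f(a)=\frac16\min_\lambda\sum_iy_i(\lambda)\sqrt{a_i}.$$

*The induced production function.* For $a>0$ the minimizer $\lambda$ is unique. So $f$ is differentiable, with $\partial_if=y_i(\lambda)/(12\sqrt{a_i})$. It is strictly concave and homogeneous of degree $1/2$, and it satisfies the Inada conditions.

Given $\beta$, let $\lambda$ be the unique minimizer of $H(\lambda)=\sum_i\beta_iy_i(\lambda)^2$, and put $\sqrt{a_i}=\beta_iy_i(\lambda)/12$. The same $\lambda$ attains the minimum defining $f(a)$, because the two convex problems have proportional gradients at $\lambda$. Thus $\partial_if(a)=1/\beta_i$, so $a=a(\beta)$, and
$$F(\beta)=\frac1{72}\min_\lambda\sum_i\beta_iy_i(\lambda)^2.$$
This function is concave, and its gradient has entries $y_i(\lambda)^2/72$.

With probability at least $1-m^2/n\ge215/216$, the agents $i_1,\dots,i_m$ are distinct. In that case the uniform $\lambda$ gives $y_i\le8$ for all $i$, so Assumption 1 holds. Also, for every $\lambda$, the average of $y_{i_1},\dots,y_{i_m}$ is at least $6$. Giving each of these agents the share $1/(2m)$, and letting the other shares tend to zero, shows that $\sup U\ge1/8$.

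*Light indices.* Call $j$ *light* for $\beta$ if $\beta_{i_j}\le2|\beta|/n$. Suppose $j\le m$ is light. Placing all of $\lambda$ on $j$ gives
$$72F(\beta)\le(9+128m^2/n)\,|\beta|\le10|\beta|.\tag{10}$$
Hence $U(\beta)<1/25$, and $\beta$ is not $1/20$-optimal when $\sup U\ge1/8$.

A light index also hides all later ones. With $Y=\sum_i\beta_iy_i\ge|\beta|$, we have $\tfrac12\partial_jH=Y\partial_jb+5m\beta_{i_j}y_{i_j}$. For $j<l\le m$,
$$\tfrac12(\partial_lH-\partial_jH)\ge|\beta|\Big(\frac1{2m}-\frac{80m^2}{n}\Big)>0.$$
So the minimizer has $\lambda_l=0$ for all $l>j$. Therefore $F(\beta)$, $\nabla F(\beta)$ and $a(\beta)$ can be computed from $\beta$ and $i_1,\dots,i_j$.

*Counting rounds.* Fix the algorithm's random bits, and treat its output as round $T+1$. Let $J_0=0$. Let $J_r$ be the least $J$ such that every query in round $r$ has a light index in $(J_{r-1},J]$. Freeze the process once it exceeds $m$.

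While $J_r\le m$, the answers in the first $r$ rounds depend only on $i_1,\dots,i_{J_r}$. The index $J_r$ is a stopping time, so the later draws remain independent and uniform. A fresh draw is light for a fixed query with probability at least $1/2$. By a union bound,
$$\mathbb E[J_r-J_{r-1}]\le\sum_{u\ge0}\min\{1,B2^{-u}\}\le3+\log_2B.$$

With probability greater than $1/3$, the $m$ agents are distinct and the algorithm succeeds. This forces $J_{T+1}>m$. Markov's inequality completes the proof. ∎

**Remark 1.** The same instance limits reweighted least squares over general convex sets. Let $X=\{x\ge0:\ y(\lambda)\cdot x\ge1\text{ for all }\lambda\}$. The minimizer of $\sum_ix_i^2/\beta_i$ over $X$ is $\sqrt{a(\beta)}/(6F(\beta))$, so the oracle of Theorem 2 supplies it.

When the $m$ agents are distinct, $\min_X|x|\le1/6$. By (10) and Cauchy–Schwarz, any $x\in X$ with a light index $j\le m$ has $|x|\ge1/\sqrt{10}$. So finding a $3/2$-approximate $\ell_1$ minimizer requires $\Omega(n^{1/3})$ weighted least squares queries, however the weights are chosen.

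### 6.2 Feasible Contracts

The smoothness of Section 4 holds on average over output levels. A thin band of levels can still have nearly Leontief level sets, and a principal restricted to feasible contracts can be trapped in that band.

**Theorem 3.** *An algorithm that queries only feasible contracts, and solves all technologies satisfying Assumption 1, needs $\Omega(\sqrt n)$ first-order queries.*

For comparison, we record what happens when $F$ need not come from a team. Bounds of this kind are classical (Nemirovski and Yudin, 1983).

**Proposition 2.** *Let $F$ range over all nonnegative, nondecreasing, concave functions that are at most $1$ on feasible contracts. Finding a $1/100$-optimal contract with probability $1/2$ requires $\Omega(n)$ first-order queries.*

Both proofs are in Appendix A.

## 7 Discussion

Quasiconcavity turns the principal's problem into convex programs, and equilibrium behavior makes those programs cheaper than generic ones. Three questions remain.

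**Sequential Queries at Arbitrary Contracts.** For general technologies the exponent lies between $1/3$ and $2/5$. The loss occurs in part 3 of Lemma 4, where one gradient is informative about only a narrow band of output levels.

**Separable Technologies.** Theorem 1 applies to the strongly separable class of Zuo (2024), under parts 1 and 3 of Assumption 1. Our lower bounds are not proved for that class, and it may admit faster algorithms.

**Dependence on Accuracy.** We have not optimized the powers of $1/\varepsilon$. Cutting-plane methods remain preferable when $\varepsilon$ is small relative to the size of the team.

## A Missing Proofs

### A.1 Finding a hidden set of agents

Let $1\le m\le n/1000$. Draw independent exponential variables $\xi_1,\dots,\xi_n$ of mean $n/m$, and let $S=\{i:\xi_i\le1\}$. Call $S$ *typical* if $m/2\le|S|\le2m$. This has probability tending to one as $m\to\infty$.

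For a contract $\beta$, put $x_i=\xi_i+\ln\beta_i$. A *probe* at $\beta$ returns the pairs $(i,\xi_i)$ for all $i\in S$ with $x_i\le\min_{j\in S}x_j+1/m$. Say that $\beta$ *covers* $S$ if $\beta_i\ge6|\beta|/n$ for all $i\in S$.

**Lemma 5.** *The probability that one of $T$ adaptively chosen probes covers $S$ is at most $4T/m$.*

*Proof.* We answer probes by revealing lower bounds $u_i\le\xi_i$, which are initially zero. Agent $i$ is *discovered* when $u_i$ reaches $\xi_i$.

To answer a probe, let a parameter $t$ increase from $-\infty$, and raise each undiscovered $u_i$ to $\max\{u_i,\min\{1,t-\ln\beta_i\}\}$. An undiscovered member of $S$ is then discovered at $t=x_i$. Stop $1/m$ after the first new discovery, or when every undiscovered $u_i$ equals one. The discovered agents now determine the answer.

By memorylessness, discoveries occur at rate $m/n$ per unit increase of $\sum_iu_i$. The expected increase before the first new discovery is therefore at most $n/m$. The increase after it is at most $n/m$ as well. After $T$ probes, $\mathbb E\sum_iu_i\le2Tn/m$.

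If a probe covers $S$, no new discovery occurs before $t=\ln(6|\beta|/n)$. At least $n/2$ agents have $\beta_i\le2|\beta|/n$, and each of them ends with $u_i=1$. Markov's inequality gives the claim. ∎

*Proof of Proposition 2.* Take $m=\lfloor n/1000\rfloor$ and $F(\beta)=\frac m6\min_{i\in S}e^{\xi_i}\beta_i$. A probe answers a first-order query. For typical $S$, we have $F\le1$ on feasible contracts and $\sup U\ge1/48$.

A contract that does not cover $S$ has utility at most $1/1000$. Count the algorithm's output as a final probe and apply Lemma 5. ∎

### A.2 Proof of Theorem 3

Take $m=\lfloor\sqrt n/22\rfloor$, and suppose $S$ is typical. We prescribe the functions $M_s$ of Lemma 1 and then construct a technology that induces them.

**The level sets.** Write $p_i=1/\beta_i$, and define
$$c=\Big(\sum_i\sqrt{p_i}\Big)^2,\qquad N=\sum_{i\in S}p_i,\qquad\ln R=\max_\lambda\Big\{-\sum_{i\in S}\lambda_ix_i-\frac1{2m}\sum_{i\in S}\lambda_i^2\Big\}.$$
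Here $\lambda$ ranges over probability vectors on $S$. The functions $c,N,R$ are continuously differentiable and convex in $\beta$. They are nondecreasing and homogeneous of degree one in $p$, and $R\le N$.

Let $A$ be the support of the maximizing $\lambda$. The quantity $x_i+\lambda_i/m$ is constant on $A$ and no smaller on $S\setminus A$. Hence $x_i\le\min_Sx+1/m$ on $A$. This has two consequences:

- a probe determines $R$ and $\nabla R$;
- $R\le3p_i$ for all $i\in A$.

Put $s_0=1/100$ and $\delta=10^{-6}n^{-3}$. Choose smooth functions $\chi$ and $\phi$ on $[0,\infty)$ as follows.

- $\chi$ is nondecreasing. It is $0$ up to $s_0+\delta$, equals $1$ on $[s_0+2\delta,1/2]$, and has $\chi(1)=64$.
- $\phi$ increases from $0$ to $1$ on $[s_0,s_0+\delta]$, equals $1-\chi$ on $[s_0+\delta,s_0+2\delta]$, and vanishes elsewhere.

Define
$$M_s=\frac{s\,c}{4n^3}+\frac{\phi(s)R+\chi(s)N}{16m^2},\qquad C(s,p)=\int_0^sM_r\,dr.$$
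Each $M_s$ is convex in $\beta$. Since $R\le N$, it increases strictly from $0$ to $\infty$ with $s$.

**Concavity in prices.** Move along a line in $p$ with velocity $\dot p$, and put $z_i=\dot p_i/p_i$. Then
$$c''=-\tfrac14\sum_{i,j}\sqrt{p_ip_j}\,(z_i-z_j)^2.$$
The maximizer $\lambda$ is the Euclidean projection of $-mx$ onto a simplex, so it is locally Lipschitz along the line. Wherever its derivative exists, $\lambda_i'=m(z_i-\bar z)$ on $A$ and $\lambda_i'=0$ elsewhere, where $\bar z$ is the mean of $z$ on $A$. Since $R'=R\,\lambda\cdot z$, almost everywhere
$$\frac{R''}R=(\lambda\cdot z)^2-\sum_i\lambda_iz_i^2+\lambda'\cdot z\le m\sum_{i,j\in A}(z_i-z_j)^2.$$

Using $R\le3p_i$ on $A$, we get $R''\le-12m\,c''$. Thus $c+\kappa R$ is concave in $p$ for $0\le\kappa\le1/(12m)$.

The coefficient of $c$ in $C(s,\cdot)$ is $s^2/(8n^3)$. The coefficient of $R$ vanishes for $s\le s_0$ and never exceeds $\delta/(16m^2)$. By the choice of $\delta$,
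$$C(s,\cdot)-\frac{s^2c}{16n^3}\quad\text{is concave for every }s.\tag{11}$$

**The technology.** Let $\pi(p)=\max_{s\ge0}\{s-C(s,p)\}$. The unique maximizer $s(p)>0$ solves $M_s=1$. Hence $\pi$ is differentiable, and it is convex by (11).

It is strictly convex as well. Suppose $\pi$ is affine on a segment, and let $s$ be the maximizer at the midpoint. The convex minorant $s-C(s,\cdot)$ touches $\pi$ there, so it equals $\pi$ on the whole segment. By (11), $c$ is then affine on the segment, which forces the segment to lie on a ray from the origin. But $M_s=1$ cannot hold at two points of a ray.

Define
$$f(a)=\inf_{p>0}\{\pi(p)+p\cdot a\}.$$
For $a>0$ the infimum is attained. To see this, extend $c,N,R$ continuously to the closed orthant. Then $\pi$ extends to a nonnegative lower semicontinuous function with $\pi(0)=\infty$, so there is a minimizer $p\ne0$. If some $p_i=0$, raising it to a small $t$ lowers $\pi$ by at least a constant times $\sqrt t$, through the term $c$. This outweighs the added cost $ta_i$, so $p>0$.

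The minimizer is unique. So $f$ is differentiable in the interior, and $\nabla f(a)=p$ exactly when $a=-\nabla\pi(p)=\nabla_pC(s(p),p)$. This vector is positive for every $p>0$. Therefore $\nabla f$ is a bijection of the open orthant, $f$ is strictly concave there, and every contract has an equilibrium.

By Euler's identity, $f(a)=\pi(p)+C(s(p),p)=s(p)$. Thus $\{F\ge s\}=\{M_s\le1\}$, and $F$ is quasiconcave. It is differentiable by the implicit function theorem.

Dropping $R$ and $N$ from the construction gives a CES technology $f_0$, which is a constant multiple of $(\sum_i1/a_i)^{-1/2}$. We have $0\le f\le f_0$. So $f$ is continuous and zero on the boundary, and $\partial_if\le f/a_i\to0$ as $a_i\to\infty$. Where $f<s_0$ the two constructions agree, so $\partial_if\to\infty$ as $a_i\to0$.

Finally, a feasible contract has $N\ge|S|^2\ge m^2/4$. Hence $M_1\ge1$ and $F\le1$. This verifies Assumption 1.

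**The query bound.** Give every agent the share $1/(4n)$, and give each member of $S$ a further $1/(2|S|)$. Then $c\le4n^3$ and $N\le8m^2$, so $M_{1/2}\le1$. The total share is $3/4$, and therefore $\sup U\ge1/8$.

If a feasible contract does not cover $S$, then some $j\in S$ has $p_j>n/6$. This gives $R\ge e^{-3/2}n/6>16m^2$, and so $F<s_0+\delta<1/50$. Such a contract is not $1/20$-optimal.

Moreover, $\chi$ vanishes at these output levels. So $F$ and $\nabla F$ are determined by $\beta$, $R$ and $\nabla R$, and hence by a probe. Until it first covers $S$, the algorithm can therefore be simulated by probes.

Suppose the algorithm makes $T$ queries, and count its output as one more probe. Lemma 5 gives $4(T+1)/m\ge1/2-o(1)$. Hence $T=\Omega(\sqrt n)$. ∎
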